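# SHARING TRANSITIONS BETWEEN STATES: SIMULATION AND MINIMAX PLANNING UNDER A GRADIENT ENERGY BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gradient penalties on world models assume that a transition seen at one state can stand in for a transition at a nearby state. We determine when it can, given a known bound on the Dirichlet or Jacobian energy of the square root of the transition law. For fixed or Poisson designs, one scalar variational problem bounds, from above and below, the total-variation error with which one data set can simulate another. The bounds do not depend on the number of possible successors, and the simulator works by relabeling the states at which transitions were observed. On a finite graph the relabeling can be done online, so it tolerates arbitrary adaptive data collection at a polylogarithmic cost for fixed confidence. The number of visits that a replay buffer supplies to a state is then an effective conductance. For discounted planning with horizon $H$ and smallest conductance $C_*$, we obtain policy error $\widetilde O(\min\{H,\sqrt{H^3/C_*}\})$ with constant probability, from any buffer. A matching lower bound holds for all visit counts on every graph that links only pairs with the same action, provided $H\ge2$, there are at least two actions, and episodes may terminate.

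## 1 INTRODUCTION

Tabular reinforcement learning measures its data in visits. With $N$ independent transitions from each state–action pair and effective horizon $H$, the best achievable policy error is $\sqrt{H^3/N}$ up to logarithms (Azar et al., 2013; Li et al., 2020). World models are meant to do better by using one transition at many states.

Anonymous (2026) promotes such sharing with a Dirichlet penalty on transition laws and with its continuous limit, a Frobenius Jacobian penalty. That work reads the benefit as an effective sample size, defined as a variance ratio for one estimator. The ratio omits bias, its analysis holds the visit counts fixed, and no lower bound accompanies it. This leaves the underlying question open: how many visits, and to which states, does a replay buffer replace when the dynamics have bounded energy?

We take the question literally. A buffer replaces a set of visits if it can be turned into data that no test reliably distinguishes from the outcome of those visits. Every guarantee proved for those visits then holds for the buffer.

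**Contributions.** We prove three results.

1. **A two-sided criterion for simulation** (Section 2). Whereas earlier comparisons of designs treat Gaussian linear models or asymptotic regression problems (Hansen & Torgersen, 1974; Brown et al., 2002), we compare any two fixed designs, or any two Poisson designs, at every sample size and for any finite successor set. The criterion covers both penalties above, applied to the square root of the transition law.
2. **Simulation from adaptively collected data** (Section 3). Standard confidence widths for graph smoothing pay the square root of an effective dimension for adaptivity (Valko et al., 2014), and a price of this kind is unavoidable in general linear models (Lattimore, 2023). On every finite graph, we reduce it to polylogarithmic factors at fixed confidence.
3. **Minimax planning** (Section 4). Unlike bounds that need samples from each pair or from given anchor states (Li et al., 2020; Wang et al., 2021), ours allow arbitrary counts, including zero. They keep the optimal dependence on the horizon, with effective conductance in place of the visit count.

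Earlier work, including the source of each borrowed technique, is reviewed in Appendix A.

## 2 MOVING VISITS BETWEEN STATES

**Energies.** The proofs for this section are in Appendix B. Inputs, such as state–action pairs, lie in a compact metric space $\mathcal X$. Successors lie in a finite set $\mathcal Y$ with at least two elements, and $P_x$ is the successor law at $x$.

An *energy* assigns a number $\mathcal E(F)\in[0,\infty)$ to each Lipschitz map $F$ from $\mathcal X$ to a Euclidean space, subject to two rules:

- **(E1)** If $\|G(x)-G(z)\|\le t\|F(x)-F(z)\|$ for all $x,z$, then $\mathcal E(G)\le t^2\mathcal E(F)$.
- **(E2)** The concatenated map satisfies $\mathcal E((F,G))\le\mathcal E(F)+\mathcal E(G)$.

The main examples are the energy of a finite graph with weights $W\ge0$, and the Jacobian energy on $[0,1]^d$ with an integrable weight $w\ge 0$:
$$\mathcal E(F)=\sum_{\{x,z\}}W_{xz}\|F(x)-F(z)\|^2,\qquad \mathcal E(F)=\int\|J_F(x)\|_{\rm F}^2\,w(x)\,dx. \tag{1}$$
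The squared Lipschitz constant is also an energy, as is the second example with the operator norm.

**Assumption 1.** $P$ belongs to the class $\mathcal P$ of laws for which $x\mapsto\sqrt{P_x}$ is Lipschitz and $\mathcal E(\sqrt P)\le1$.

The square root is taken entrywise, and the size of the energy budget is absorbed into the weights. If all probabilities are at least $p_0$, then $\mathcal E(\sqrt P)\le\mathcal E(P)/(4p_0)$. A bound on $\mathcal E(P)$ alone says nothing uniformly in $|\mathcal Y|$: splitting each successor into $k$ equally likely copies divides $\mathcal E(P)$ by $k$.

**Designs and simulation.** A design is a finite measure $\nu$ on $\mathcal X$, and $\nu(f)$ denotes $\int f\,d\nu$. In a *fixed* design, $\nu$ is a sum of unit masses, one for each visit. In a *Poisson* design, the visits form a Poisson process of intensity $\nu$. Each visit $x$ is observed together with an independent successor drawn from $P_x$.

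For two designs of the same kind, a simulator is a randomized map from $\nu$-data to $\mu$-data. It may use $\nu,\mu,\mathcal E$, but it does not know $P$. The *deficiency* (Le Cam, 1964) is
$$\operatorname{def}(\nu,\mu)=\inf_{\text{simulators}}\ \sup_{P\in\mathcal P}\ \mathrm{TV}(\text{simulated data},\ \text{true }\mu\text{-data}).$$
It is governed by a problem over scalar Lipschitz functions:
$$\Delta(\nu,\mu)=\sup\{\mu(u^2)-\nu(u^2):\ 0\le u\le1,\ \mathcal E(u)\le1\}. \tag{2}$$

**Theorem 1 (Simulation criterion).** *For every energy, any two fixed or any two Poisson designs, and every $\eta\in(0,1]$,*
$$\frac{\eta}{14}\min\{1,\ \Delta((1+\eta)\nu,\mu)\}\ \le\ \operatorname{def}(\nu,\mu)\ \le\ \sqrt{2\Delta(\nu,\mu)}.$$

Along any sequence of problems, the deficiency therefore vanishes if $\Delta(\nu,\mu)\to0$, and only if $\Delta((1+\eta)\nu,\mu)\to0$ for every $\eta>0$. The simulator reassigns each observed successor to at most one new input and fills any unmatched input with a default successor. Its choices do not depend on the successors' values.

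**The effective visit count.** Define the capacity of a set and the conductance of an input by
$$\operatorname{Cap}_\nu(A)=\inf\{\nu(u^2)+\mathcal E(u):u=1\text{ on }A\},\qquad C_\nu(x)=\operatorname{Cap}_\nu(\{x\}). \tag{3}$$
On a graph, regard each edge as a conductor and let each visit connect its vertex to the ground by a unit conductor. Then $C_\nu(x)$ is the effective conductance from $x$ to the ground. Without edges it is the visit count.

**Corollary 1.**

1. *If $\mu(u^2)\le\nu(u^2)+\beta\mathcal E(u)$ for all $u$, then $\operatorname{def}(\nu,\mu)\le\sqrt{2\beta}$. In particular, this holds for $m\le\beta C_\nu(x)$ visits to $x$ when $\beta\le1$.*
2. *If some set has $\mu(A)\ge1$ and $\mu(A)>4\operatorname{Cap}_\nu(A)$, then $\operatorname{def}(\nu,\mu)\ge1/28$.*

**Examples.** On a cycle of $M$ inputs with edge weight $w$ and $n$ visits each, Fourier expansion gives
$$C_\nu(x)^{-1}=\frac1M\sum_{k=0}^{M-1}\frac1{n+4w\sin^2(\pi k/M)},\qquad\text{so}\qquad C_\nu(x)\asymp\min\{nM,\ n+\sqrt{nw}\}.$$
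The gain $C_\nu(x)/n$ can be arbitrarily large although each input has two neighbors.

Next consider the energy $E^{-1}\int\|J_F\|_{\rm F}^2$ on $[0,1]^d$. Its discretization on a grid of side $M$ has $C_\nu(x)\le\nu(\{x\})+2dM^{2-d}/E$. For $d\ge3$, a single input thus gains nothing in the limit.

Diffuse targets gain in every dimension. Cut the cube into an even number of slabs of width $r$. Let a Poisson design $\nu$ have density $n$ on alternate slabs and zero elsewhere, and let $\mu$ have constant density $m\le n/3$. Integrating
$$u(x+re_1)^2\le2u(x)^2+2r\int_0^r\partial_1u(x+te_1)^2\,dt$$
over the sampled slabs verifies Corollary 1(1) with $\beta=2mr^2E$. So $\operatorname{def}(\nu,\mu)\le2r\sqrt{mE}$, although half of the target lies outside the support of the data.

## 3 MOVING VISITS COLLECTED BY AN ADAPTIVE AGENT

From here on, $\mathcal X$ is finite and $\mathcal E$ is a graph energy. For $t=1,\dots,T$, an *agent* chooses $x_t$ by any randomized rule applied to the past and observes $y_t\sim P_{x_t}$. The rule is unknown to us and may depend on $P$. This covers trajectories of a learning policy as well as simulator queries.

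Let $N$ be the vector of realized visit counts. For $\delta\in(0,1)$, put $\ell=\log(4T|\mathcal X|/\delta)$. The proofs for this section are in Appendix C.

**Why the penalty is not enough.** Pooling averages away the noise of many rows, but it can retain the bias that optional stopping puts into each of them.

**Proposition 1.** *Fix $\lambda>0$ and minimize the negative log-likelihood plus $\lambda\mathcal E(P)$. There is a sequence of graphs, agents and laws of zero energy, with a distinguished input $x_0$, such that $C_N(x_0)\to\infty$ while the estimate of $P_{x_0}$ is inconsistent.*

**Online relabeling.** We instead replay the buffer in order and give each transition a label $z\in\mathcal X$, or no label, before reading its successor. A visit is treated as a unit of current, which flows to the inputs that still need data. Each vertex records the voltage it has accumulated. Once that reaches a ceiling, the vertex absorbs and discards all further current. The label is drawn according to where the current is delivered.

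**Theorem 2 (Adaptive simulation).** *Fix nonnegative integer target counts $m$ and $\delta\in(0,1)$ in advance. There is a labeling rule with the following property. For every $P\in\mathcal P$ and every agent, the labeled buffer can be coupled with independent variables $Y_{z,i}\sim P_z$ so that, with probability at least $1-\delta$, if*
$$\operatorname{Cap}_N(A)\ \ge\ 150\,\ell^3\delta^{-2}\,m(A)\quad\text{for all }A\subseteq\mathcal X, \tag{4}$$
*then each $z$ labels at least $m(z)$ transitions, and the first $m(z)$ of their successors are $Y_{z,1},\dots,Y_{z,m(z)}$.*

The rule solves at most $T+2|\mathcal X|$ Laplacian systems. By Corollary 1(2), condition (4) is necessary up to its prefactor even for fixed designs.

Taking dyadic numbers of visits to one input $x$ as targets, and applying Hoeffding's inequality, estimates $P_xV$ for a fixed $V\in[0,1]^{\mathcal Y}$ to within $\widetilde O(C_N(x)^{-1/2})$ at fixed confidence. No effective dimension enters.

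## 4 PLANNING FROM MOVED VISITS

Let $\mathcal X=\mathcal S\times\mathcal A$ and $\mathcal Y=\mathcal S\cup\{\dagger\}$, where $\dagger$ ends the episode. Rewards $r(x)\in[0,1]$ are known, the discount is $\gamma$, and $H=1/(1-\gamma)$. The occupancy of a policy $\pi$ started at $s$ is $d_s^\pi(x)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(x_t=x)$. The letter $c$ denotes universal constants. The proofs are in Appendix D.

**Theorem 3 (Partial coverage).** *Fix $\underline C:\mathcal X\to[0,\infty)$ before data collection. There is a planner returning a deterministic stationary policy $\widehat\pi$ such that, for every $P\in\mathcal P$ and every agent, the following holds with probability at least $1-\delta$. If $C_N\ge\underline C$ pointwise, then for all policies $\pi$ and states $s$,*
$$V^\pi(s)-V^{\widehat\pi}(s)\ \le\ \frac{c\,\ell^3}{\delta}\sqrt{H^3\sum_x\frac{d_s^\pi(x)}{\max\{1,\underline C(x)\}}}. \tag{5}$$

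For a fixed design one takes $\underline C=C_N$. The bound needs no minimum sample size, and $\pi$ may use pairs that were never visited. The planner selects anchor inputs, obtains independent samples at them from Theorem 2, and solves a pessimistic Bellman equation.

**Theorem 4 (Minimax error).** *Let $C_*=\min_xC_N(x)$ and $\varepsilon_*=\min\{H,\sqrt{H^3/C_*}\}$.*

1. *One planner attains $\|V^*-V^{\widehat\pi}\|_\infty\le c\,\ell^4\delta^{-1}\varepsilon_*$ with probability at least $1-\delta$, for every $P\in\mathcal P$ and every agent.*
2. *Suppose $\gamma\ge1/2$, $|\mathcal A|\ge2$, and edges join only pairs with the same action. For every fixed design and every planner returning a stationary policy, some $P\in\mathcal P$ with unit rewards has $\|V^*-V^{\widehat\pi}\|_\infty\ge\varepsilon_*/512$ with probability at least $3/8$.*

**Where adaptivity does cost.** Theorem 4 uses the realized conductance, whereas Theorem 3 fixes $\underline C$ in advance. That restriction is necessary.

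**Proposition 2.** *For adaptive agents and $\delta=1/10$, no planner satisfies (5) with the realized $C_N$ in place of $\underline C$, even on graphs without edges.*

## 5 SCOPE AND LIMITATIONS

The geometry and the energy bound must be known, and a Poisson simulator must know the intensity of its data. The assumption compares successor laws in Hellinger distance, so it gives little for nearly deterministic motion. The two sides of Theorem 1 differ by a square root and by the factor $1+\eta$ in the amount of data. Theorems 2–4 concern finite graphs. Their dependence on $1/\delta$ is polynomial, and their logarithms are not optimized. We make no claim about learned encoders or about the training of neural world models.

## 6 CONCLUSION

Under a square-root energy bound, sharing information amounts to moving visits, and (2) identifies the moves that are possible. On finite graphs, these moves survive adaptive collection up to logarithmic factors at fixed confidence. Effective conductance then takes the role that the visit count has in the tabular theory of planning.

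## AI USE STATEMENT

This paper and its proofs were produced by an AI system. The proofs have not been formally verified.

## A EXTENDED RELATED WORK

**Comparison of experiments.** Hansen & Torgersen (1974) order Gaussian linear experiments by their information matrices. Corollary 1(1) is a nonparametric counterpart in which the energy adds to the information. Brown et al. (2002) prove asymptotic equivalence for regression with random design, and Axelrod et al. (2020) simulate additional samples from a single law. In reinforcement learning, Mandel et al. (2016) replay logged transitions at their own states. Fonteneau et al. (2013) use each transition once at a nearby state under Lipschitz assumptions. Our transport lemma uses the infimal convolution familiar from Bobkov et al. (2001). Testing inequalities of the form in Corollary 1(1) on capacities is due to Maz'ya (2011). The degeneracy of gradient penalties at single points is discussed by Nadler et al. (2009).

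**Adaptive data.** Vakili et al. (2021) ask whether kernel confidence intervals must widen under adaptive sampling. Lattimore (2023) shows, in continuous time, that in general they must. Committing to a weight before seeing the response is the idea behind online debiasing (Deshpande et al., 2018; Khamaru et al., 2021). Our labeling rule adds a ceiling to the divisible sandpile of Levine & Peres (2009). The electrical facts we use, including the decomposition of a current into paths, are in Lyons & Peres (2016, Chapters 2–3).

**Planning.** The sharpest tabular results sample each pair separately (Li et al., 2020; 2024; Zurek & Chen, 2026). Wang et al. (2021) assume that anchor states exist and can be queried; we construct the anchors and simulate their samples. Ormoneit & Sen (2002) study local averaging asymptotically. Jin et al. (2021) allow adaptive data in linear models, with a dimension factor in the bound. We take the leave-one-out argument from Agarwal et al. (2020), variance-aware pessimism from Li et al. (2024), and the total-variance argument from Azar et al. (2013). Lemma 5 uses the IMS localization identity (Simon, 1983).

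## B PROOFS FOR FIXED AND POISSON DESIGNS

Write $h(p,q)=\|\sqrt p-\sqrt q\|_2$. Then $\mathrm{TV}\le h\le\sqrt2$.

**Lemma 1 (standard).** *Consider two processes with finitely many steps and outcomes, whose one-step kernels are defined on all histories. If the squared Hellinger distances between their kernels sum to at most $\beta$ along every path, their laws are within total variation $\sqrt\beta$.*

*Proof.* The affinity $\sum\sqrt{pq}$ equals $1-h^2/2$. Let the first step have squared distance $\beta_1$. By induction on the number of steps, the total affinity is at least $(1-\beta_1/2)(1-(\beta-\beta_1)/2)\ge1-\beta/2$. □

The next lemma gives one transport plan that is good for all smooth laws at once. We write $|\mu|$ for total mass.

**Lemma 2.** *There is a measure $\Gamma$ on $\mathcal X^2$, with first marginal at most $\nu$ and second marginal at most $\mu$, such that every $F$ with $\mathcal E(F)\le1$ satisfies*
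$$\int\|F(x)-F(z)\|^2\,d\Gamma(x,z)+|\mu|-|\Gamma|\ \le\ \Delta(\nu,\mu). \tag{6}$$

*Proof.* Let $\mathcal K$ be the set of costs $k(x,z)=\|F(x)-F(z)\|^2$ with $\mathcal E(F)\le1$. It is convex: the map $(\sqrt tF,\sqrt{1-t}\,G)$ realizes a convex combination of two costs, and it has energy at most one by (E1) and (E2).

For $k\in\mathcal K$, continuous $a,\psi\ge0$, and a measure $\Gamma$ of mass at most $|\mu|$, set
$$\Lambda=\int\big[k(x,z)-1+a(z)+\psi(x)\big]\,d\Gamma+\mu(1-a)-\nu(\psi).$$
These measures form a convex, weak-* compact set. The function $\Lambda$ is affine and continuous in $\Gamma$ and in $(k,a,\psi)$ separately. Hence $\min_\Gamma\sup\Lambda=\sup\min_\Gamma\Lambda$ (Sion, 1958).

For fixed $\Gamma$, the supremum is infinite unless the marginal constraints hold. When they hold, it is the worst value of the left side of (6). It therefore suffices to show $\min_\Gamma\Lambda\le\Delta(\nu,\mu)$ for each $(k,a,\psi)$.

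Let $s\ge0$ be the least constant whose addition makes the bracket nonnegative, and put $\phi=1-a-s$. Then
$$\min_\Gamma\Lambda=\mu(\phi)-\nu(\psi),\qquad \phi\le1,\qquad\phi(z)\le\psi(x)+k(x,z).$$
Let $F$ realize $k$, and define
$$u(z)=\min\Big\{1,\ \inf_x\sqrt{\psi(x)+\|F(x)-F(z)\|^2}\Big\}.$$
We have $\phi\le u^2$, and taking $x=z$ gives $u^2\le\psi$. Each square root is a 1-Lipschitz function of $F(z)$, so $\mathcal E(u)\le1$ by (E1). Thus $\mu(\phi)-\nu(\psi)\le\mu(u^2)-\nu(u^2)\le\Delta(\nu,\mu)$. □

**Proof of Theorem 1, upper bound.** Take $\Gamma$ from Lemma 2.

For fixed designs, divide $\Gamma$ evenly among coincident visits. This gives a matrix indexed by observed and target visits, with row and column sums at most one. By the Birkhoff–von Neumann theorem, it is the mean of a random partial matching. Draw the matching, copy successors along it, and give each unmatched target a default successor.

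For Poisson designs, write $\Gamma(dx,dz)=\nu(dx)\tau(x,dz)$ with $\tau$ a sub-probability kernel. Move each observation independently according to $\tau$, discarding it with the remaining probability. Add an independent Poisson process of default observations whose intensity is $\mu$ minus the second marginal of $\Gamma$. The resulting inputs are Poisson with intensity $\mu$.

In both cases, condition on all inputs and moves. The output successors are independent. One moved from $x$ to $z$ has law $P_x$ where $P_z$ is required, and each default contributes at most $2$ to the sum of squared Hellinger distances. By (6) with $F=\sqrt P$, this sum has expectation at most $2\Delta(\nu,\mu)$. Lemma 1 and Jensen's inequality give the bound.

**Lower bound.** Let $u$ be feasible in (2), with $D:=\mu(u^2)-(1+\eta)\nu(u^2)>0$. Put $v=tu$, where $t^2=\frac12\min\{1,1/\mu(u^2)\}$. Then $a=\mu(v^2)$ and $b=\nu(v^2)$ satisfy
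$$\tfrac12\min\{1,D\}\le a\le\tfrac12,\qquad a-b\ge\eta a/2.$$

Let $P^0$ always emit $y_0$. Let $P^1_x$ emit $y_1$ with probability $p(x)$ and $y_0$ otherwise, where $p=v^2$ for Poisson designs and $p=1-e^{-v^2}$ for fixed ones. As a function of $v$, the point $(\sqrt p,\sqrt{1-p})$ has squared speed $1/(1-v^2)$ or $v^2/(e^{v^2}-1)$, respectively. Both are at most $2$, so $\mathcal E(\sqrt{P^1})\le2t^2\le1$.

The total variation between the two data laws is the probability that $y_1$ appears. This is $1-e^{-b}$ under $\nu$ and $1-e^{-a}$ under $\mu$. A simulator cannot increase total variation, so
$$2\operatorname{def}(\nu,\mu)\ge e^{-b}-e^{-a}\ge e^{-1/2}\eta\min\{1,D\}/4.$$
Take the supremum over $u$ and use $8\sqrt e<14$. □

**Proof of Corollary 1.** The hypothesis of (1) gives $\Delta\le\beta$. For a single input, use $C_\nu(x)u(x)^2\le\nu(u^2)+\mathcal E(u)$, which follows from (3) by scaling.

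For (2), choose $u$ equal to one on $A$ with $\nu(u^2)+\mathcal E(u)\le\mu(A)/4$, and clip it to $[0,1]$. With $t^2=\min\{1,4/\mu(A)\}$, the function $tu$ shows that $\Delta(2\nu,\mu)\ge t^2\mu(A)/2\ge1/2$. Apply Theorem 1 with $\eta=1$. □

## C PROOFS FOR ADAPTIVE COLLECTION

**Currents.** Let $L$ be the graph Laplacian, so that $\mathcal E(u)=\langle u,Lu\rangle$. Suppose $B\subseteq\mathcal X$ meets the connected component of $x$. There are a unique voltage $g\ge0$ and probability vector $\omega$ on $B$ such that
$$Lg=\mathbf 1_x-\omega,\qquad g=0\ \text{ on }B\text{ and outside the component}. \tag{7}$$
If $x\in B$, then $g=0$ and $\omega=\mathbf 1_x$. Otherwise, $1/g(x)$ equals
$$\operatorname{cond}(x,B):=\min\{\mathcal E(u):u(x)=1,\ u|_B=0\}.$$

**Lemma 3.** *For every $F$ and $b>0$,*
$$\sum_z\omega(z)\|F(x)-F(z)\|^2\le\log\Big(1+\frac{g(x)}b\Big)\sum_{\{y,y'\}}W_{yy'}\big(g(y)+g(y')+b\big)\|F(y)-F(y')\|^2.$$
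*Letting $b\to\infty$ bounds the left side by $g(x)\mathcal E(F)$.*

*Proof.* The current $W_{yy'}(g(y)-g(y'))_+$ is an acyclic unit flow from $x$ to $\omega$. It therefore gives the edge-use probabilities of a random path $x^0=x,\dots,x^k$, along which $g$ strictly decreases and whose endpoint has law $\omega$.

Write $g_i=g(x^i)$ and $\alpha_i=(g_{i-1}-g_i)/(g_{i-1}+b)$. Since $1-s\le-\log s$, we have $\sum_i\alpha_i\le\log(1+g(x)/b)$. By Cauchy–Schwarz,
$$\|F(x^0)-F(x^k)\|^2\le\Big(\sum_i\alpha_i\Big)\sum_i\alpha_i^{-1}\|F(x^{i-1})-F(x^i)\|^2.$$
Take expectations. The voltage drop in each edge-use probability cancels the one in $\alpha_i^{-1}$. □

Put $J=\lfloor\log_2T\rfloor+1$ and $R=T+2|\mathcal X|$.

**Lemma 4.** *Let $\kappa\in(0,1]$, and let $m\ge0$ be a vector whose positive entries are at least one. There are sub-probability vectors $\tau_t$, determined by $x_1,\dots,x_t$, such that for every input sequence:*

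1. *$\sum_{t,z}\tau_t(z)\|F(x_t)-F(z)\|^2\le3\kappa\log(1+R)\,\mathcal E(F)$ for all $F$;*
2. *if $\operatorname{Cap}_N(A)\ge(2J/\kappa)\,m(A)$ for all $A$, then $\sum_t\tau_t=m$.*

*Proof. Construction.* Maintain an unmet demand, initially $m$, and a potential $\varphi$, initially zero. A vertex is *open* if it has unmet demand and *full* if $\varphi=\kappa$ there.

The visit $x_t$ brings one unit of mass, which is spent in phases. Start with $\tau_t=0$. If the component of $x_t$ has no open vertex, discard the remaining mass. Otherwise:

- Let $B$ be the set of open or full vertices, and solve (7) with $x=x_t$.
- Choose the largest $a$, at most the remaining mass, such that $\varphi+ag\le\kappa$ and $a\omega$ does not exceed the unmet demand at any open vertex.
- Add $ag$ to $\varphi$. At each open vertex, add $a\omega$ to $\tau_t$ and subtract it from the unmet demand.

Each phase exhausts a visit, closes a vertex, or fills a vertex. There are therefore at most $R$ phases in total. Open vertices have $\varphi=0$, and full vertices stay full.

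*Part 1.* Apply Lemma 3 to a phase with $b=\kappa/(aR)$ and multiply by $a$. Since $ag(x)\le\kappa$, the cost of the phase is at most
$$\log(1+R)\sum_{\{y,y'\}}W_{yy'}\big(ag(y)+ag(y')+\kappa/R\big)\|F(y)-F(y')\|^2.$$
Over all phases, each of the three terms in parentheses sums to at most $\kappa$.

*Part 2.* Suppose a vertex is open at the end, and work within its component. All mass arriving in this component was spent in phases. Summing (7) gives $L\varphi\ge N-m$ at each of its vertices that is not full.

For $0\le j\le J$, let $A_j=\{\varphi\le j\kappa/J\}$. For $j<J$, let $v$ be $j+1-J\varphi/\kappa$ clipped to $[0,1]$, extended by zero outside the component. It equals one on $A_j$, and it vanishes outside $A_{j+1}$ and at full vertices. On each edge,
$$(v(y)-v(y'))^2\le\tfrac J\kappa\,(v(y)-v(y'))(\varphi(y')-\varphi(y)).$$
Consequently,
$$\mathcal E(v)\le-\tfrac J\kappa\langle v,L\varphi\rangle\le\tfrac J\kappa\big(m(A_{j+1})-N(v)\big).$$
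Since $J/\kappa\ge1$ and $v^2\le v$, this gives $\operatorname{Cap}_N(A_j)\le(J/\kappa)m(A_{j+1})$.

The hypothesis now forces $m(A_{j+1})\ge2m(A_j)$. The open vertex gives $m(A_0)\ge1$, so $m(\mathcal X)\ge2^J>T$. But the hypothesis also gives $m(\mathcal X)\le\operatorname{Cap}_N(\mathcal X)=T$, a contradiction. □

**Proof of Theorem 2.** Use Lemma 4 with demand $4\ell m$ and $\kappa=\delta^2/(12\ell)$. Label transition $t$ by $z$ with probability $\tau_t(z)$. The label may be regarded as drawn before $y_t$.

Compare this with an ideal process that has the same agent and labeling rule, but in which a transition labeled $z$ draws its successor from $P_z$. Given the past and $x_t$, the squared Hellinger distance between the two laws of (label, successor) is $\sum_z\tau_t(z)h^2(P_{x_t},P_z)$. By Lemma 4(1), these terms sum to at most $3\kappa\ell=\delta^2/4$ on every path. By Lemma 1, the processes can be coupled to agree with probability at least $1-\delta/2$.

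Generate the ideal process by drawing all the $Y_{z,i}$ in advance and giving $Y_{z,i}$ to the $i$-th transition labeled $z$. This is the required coupling.

It remains to count labels. Let $M_z$ be the number of labels equal to $z$. Since $1-(1-e^{-1})\tau\le e^{-\tau/2}$, successive conditioning gives
$$\mathbb E\exp\Big(\tfrac12\sum_t\tau_t(z)-M_z\Big)\le1.$$
Hence, with probability at least $1-\delta/2$, $M_z\ge\frac12\sum_t\tau_t(z)-\ell$ for all $z$.

Because $J\le1.5\ell$, condition (4) implies the hypothesis of Lemma 4(2) for the demand $4\ell m$. Then $M_z\ge2\ell m(z)-\ell\ge m(z)$ whenever $m(z)\ge1$. □

**Proof of Proposition 1.** Take a star with unit weights, an unvisited center $x_0$, and $k$ leaves. Every row is uniform on $\{0,1\}$. The agent visits each leaf once, and a second time exactly when the first successor is $0$. Then $C_N(x_0)\ge k/2$.

Fix the center's estimated probability $\theta$ of emitting $1$. The optimal value $\theta_j(\theta)$ at leaf $j$ is a proximal map, hence nondecreasing and 1-Lipschitz. So $S_k(\theta)=k^{-1}\sum_j(\theta_j(\theta)-\theta)$ is 1-Lipschitz. It vanishes at the joint minimizer $\widehat\theta$, where the center is the mean of the leaves.

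Let $b_n$ be the smaller of $1/2$ and the positive root of $4\lambda b(1/2+b)=n$. At $\theta=1/2$, the shift $\theta_j-\theta$ equals $b_1$, $0$ or $-b_2$, with probabilities $1/2$, $1/4$ and $1/4$. Since $b_2<2b_1$, almost surely
$$|\widehat\theta-\tfrac12|\ge|S_k(\tfrac12)|\longrightarrow b_1/2-b_2/4>0.\qquad\square$$

## D PLANNING BOUNDS

**Lemma 5 (Anchors).** *For $U\subseteq\mathcal X$ and $C>0$, one can choose, without using the data, a set $Z\subseteq U$ and probability vectors $(\omega_x)_{x\in U}$ on $Z$ such that:*

1. *$\sum_z\omega_x(z)h^2(P_x,P_z)\le4/C$ for all $P\in\mathcal P$ and $x\in U$;*
2. *if $C_N\ge C$ on $U$, then $\operatorname{Cap}_N(A)\ge C|A\cap Z|/3$ for all $A$.*

*Proof.* Start from $Z=\emptyset$. While some $x\in U\setminus Z$ has $\operatorname{cond}(x,Z)<C/4$, add it to $Z$. At the end, obtain $\omega_x$ from (7) with $B=Z$. Part 1 follows from Lemma 3, since $g(x)\le4/C$.

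For part 2, capacity is monotone, so assume $A\subseteq Z$ and induct on $|A|$. Let $z$ be the element of $A$ added last. There is $w$ with $w(z)=1$, $w=0$ on $A\setminus\{z\}$, and $\mathcal E(w)<C/4$.

Write $Q(u)=N(u^2)+\mathcal E(u)$, and let $u\in[0,1]^{\mathcal X}$ attain $\operatorname{Cap}_N(A)$. Put $u_1=u\sin(\pi w/2)$ and $u_2=u\cos(\pi w/2)$. Applying
$$|ae^{i\alpha}-be^{i\beta}|^2=(a-b)^2+ab|e^{i\alpha}-e^{i\beta}|^2$$
on each edge gives $Q(u_1)+Q(u_2)\le Q(u)+\frac{\pi^2}4\mathcal E(w)$. Since $u_1(z)=1$ and $u_2=1$ on $A\setminus\{z\}$,
$$\operatorname{Cap}_N(A)\ge\operatorname{Cap}_N(A\setminus\{z\})+C-\pi^2C/16\ge\operatorname{Cap}_N(A\setminus\{z\})+C/3.\qquad\square$$

### D.1 Proof of Theorem 3

*Step 1: independent samples.* Since $C_N\le T$, we may assume $\underline C\le T$. Let $K\le c\ell^3/\delta^2$ be the prefactor in (4) at confidence $\delta/2$.

For each $j$ with $3JK\le2^j\le T$, apply Lemma 5 with $C=2^j$ to
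$$U_j=\{x:2^j\le\underline C(x)<2^{j+1}\},$$
obtaining anchors $Z_j$. Demand $n_j=\lfloor2^j/(3JK)\rfloor$ samples at each anchor in $Z_j$.

If $C_N\ge\underline C$, summing Lemma 5(2) over the at most $J$ levels gives $\operatorname{Cap}_N(A)\ge Km(A)$. By Theorem 2, at a cost of $\delta/2$ in probability, it suffices to analyze the planner on independent samples from the anchors' true rows. Let $\widehat P_z$ be their empirical laws.

Set $\rho_x=c_1\sqrt{\ell/n_j}$ on $U_j$, for a large universal constant $c_1$, and $\rho_x=1$ outside all the $U_j$. In every case,
$$\rho_x^2\le c\,\ell^5\delta^{-2}/\max\{1,\underline C(x)\}. \tag{8}$$

*Step 2: the planner.* Consider $V\in[0,H]^{\mathcal Y}$ with $V(\dagger)=0$, and let $\sigma_p(V)$ be its standard deviation under $p$. For an anchor $z$, define
$$q_z(V)=\max\Big\{0,\ \sup_{0<\theta\le1/(2H)}\big[\widehat P_zV-\theta\sigma_{\widehat P_z}(V)^2-2\rho_z^2/\theta\big]\Big\}.$$
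The gradient of $pV-\theta\sigma_p(V)^2$ has entries $p(y)(1-2\theta(V(y)-pV))$, which are nonnegative and sum to one. Hence $q_z$ is 1-Lipschitz in the supremum norm, with values in $[0,H]$.

Let $G_x(V)$ be the lower median of $q_z(V)$ under $z\sim\omega_x$, and let $G_x=0$ outside all the $U_j$. The map
$$V\mapsto\max_a\{r(\cdot,a)+\gamma G_{(\cdot,a)}(V)\}$$
is a $\gamma$-contraction of $[0,H]^{\mathcal S}$. Let $\widehat V$ be its fixed point and $\widehat\pi$ a greedy policy.

*Step 3: concentration.* Call $p'$ *$\rho$-close to $p$ on $V$* if
$$|p'V-pV|\le\rho\sigma_p(V)+\rho^2H,\qquad|\sigma_{p'}(V)-\sigma_p(V)|\le\rho H.$$
Chaining two such relations adds their parameters. Moreover, $p'$ is always $2h(p,p')$-close to $p$. Indeed, the triangle inequality gives $\|\sqrt{p'}(V-pV)\|_2\le\sigma_p(V)+hH$, which yields the second condition by symmetry. Cauchy–Schwarz applied to
$$p'V-pV=\sum(\sqrt{p'}-\sqrt p)(\sqrt{p'}+\sqrt p)(V-pV)$$
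yields the first.

For $z\in Z_j$ and $w\in[0,H]$, let $V^{z,w}$ be the fixed point obtained by replacing $q_z$ with the constant $w$. It is independent of the samples at $z$. It is 1-Lipschitz in $w$, by contraction, and it equals $\widehat V$ at $w=q_z(\widehat V)$.

For $w\in\{0,H/T,\dots,H\}$, apply Bernstein's inequality to $V^{z,w}$ and to $(V^{z,w}-P_zV^{z,w})^2$. The latter has variance at most $H^2\sigma_{P_z}(V^{z,w})^2$. With probability at least $1-\delta/2$, $\widehat P_z$ is $c\sqrt{\ell/n_j}$-close to $P_z$ on all these functions, for every anchor. Rounding $w$ to the grid changes means and standard deviations by at most $H/T\le H/n_j$. The same conclusion therefore holds on $\widehat V$, with a larger constant.

Fix $x\in U_j$. By Lemma 5(1) and Markov's inequality, anchors of $\omega_x$-mass at least $3/4$ satisfy $h^2(P_x,P_z)\le16/2^j$. For each of them, $\widehat P_z$ is $\rho_x$-close to $P_x$ on $\widehat V$.

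Write $\sigma_x=\sigma_{P_x}(\widehat V)$. For such an anchor, the empirical variance lies between $\sigma_x^2/2-\rho_x^2H^2$ and $2\sigma_x^2+2\rho_x^2H^2$. The arithmetic–geometric mean inequality then gives, for all $0<\theta\le1/(2H)$,
$$-3\theta\sigma_x^2-2\rho_x^2/\theta\ \le\ \widehat P_z\widehat V-\theta\sigma_{\widehat P_z}(\widehat V)^2-P_x\widehat V\ \le\ 2\rho_x^2/\theta.$$
The median lies between the values of $q_z$ at two such anchors. Consequently,
$$P_x\widehat V-b_x\le G_x(\widehat V)\le P_x\widehat V,\qquad b_x:=3\theta\sigma_x^2+4\rho_x^2/\theta. \tag{9}$$
Outside the $U_j$, (9) holds because $G_x=0$ and $b_x\ge H$.

*Step 4: summing along a trajectory.* The upper inequality in (9) gives $\widehat V\le V^{\widehat\pi}$. Run $\pi$ from $s$ and put
$$B=\mathbb E\sum_t\gamma^tb_{x_t},\qquad\Sigma=\mathbb E\sum_t\gamma^t\sigma_{x_t}^2,\qquad\bar\rho^2=\sum_xd_s^\pi(x)\rho_x^2,$$
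with zero terms after termination. The lower inequality in (9) gives $V^\pi(s)-\widehat V(s)\le B$.

Let $f=H-\widehat V$. For $x=(s',a)$, the same inequality gives $f(s')\le P_xf+1+b_x$. Hence
$$\sigma_x^2=P_xf^2-(P_xf)^2\le P_xf^2-f(s')^2+2H(1+b_x).$$
The expected discounted sum of $P_xf^2-f(s')^2$ telescopes to at most $H^2$. Thus $\Sigma\le3H^2+2HB$. Since $B=3\theta\Sigma+4H\bar\rho^2/\theta$, every $\theta\le1/(12H)$ satisfies
$$B\le18\theta H^2+8H\bar\rho^2/\theta.$$

If $\bar\rho\le1/(12\sqrt H)$, take $\theta=\bar\rho/\sqrt H$ to obtain $B\le26H^{3/2}\bar\rho$. Otherwise the loss is at most $H\le12H^{3/2}\bar\rho$. Substituting (8) proves (5). □

### D.2 Proof of Theorem 4

*Part 1.* Apply Theorem 3 to each constant function $\underline C=2^j$, $0\le j<J$, at confidence $\delta/J$. Return the policy for the largest $2^j\le C_*$, and take a union bound. If $C_*<1$, any policy satisfies the claim.

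*Part 2.* Let $x_*=(s_*,a_*)$ attain $C_*$. Choose a minimizer $u\in[0,1]^{\mathcal X}$ in (3) that vanishes outside the component of $x_*$. In particular, it vanishes at all other actions. Put
$$\alpha=\tfrac12H^{-1/2},\qquad\theta=\min\{\alpha,\tfrac18C_*^{-1/2}\}.$$

Under $P^\pm$, each input $x$ terminates with probability $\sin^2(\alpha\pm\theta u(x))$ and otherwise moves to $s_*$. Both laws have energy at most $\theta^2\mathcal E(u)\le1$. The squared Hellinger distances between their observations sum to at most $4\theta^2N(u^2)\le1/16$. The two data laws are therefore within total variation $1/4$.

A stationary policy that terminates from $s_*$ with probability $p$ has value $1/(1-\gamma+\gamma p)$ there. Here $p\le1/H$, so this value decreases in $p$ at rate at least $H^2/8$. The termination probability of $a_*$ differs from that of the other actions by $\sin\theta\sin(2\alpha\pm\theta)\ge\alpha\theta/2$, in opposite directions under the two laws.

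Consider the event that the returned policy plays $a_*$ at $s_*$ with probability at least $1/2$. This event under $P^+$, and its complement under $P^-$, each imply a loss of at least
$$H^2\alpha\theta/32\ge\varepsilon_*/512.$$
Their probabilities sum to at least $3/4$, so one of them is at least $3/8$. □

### D.3 Proof of Proposition 2

Take $\gamma=1/2$, two actions, a start state $s_0$, a set of $M=100n^2$ middle states, and a goal that pays one and terminates. All other rewards are zero. At each middle state, an independently and uniformly chosen action reaches the goal, and the other terminates.

Choose an action $a^*$ and a half $Y$ of the middle states uniformly at random. From $s_0$, action $a^*$ moves uniformly into $Y$, and the other action moves uniformly into its complement.

The agent samples both actions $n$ times at $s_0$. It forms $Y^+$ by adding to $Y$ the observed successors of the other action. It then samples both actions $n$ times at every state of $Y^+$, in index order, and spends the rest of a budget $T=4nM$ at the goal.

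An optimal policy starting with $a^*$ has value $1/4$ and uses only pairs with at least $n$ visits. The proposed guarantee would therefore give expected loss at most $1/40+o(1)$ as $n\to\infty$.

With probability at least $0.98$, the $2n$ successors of $s_0$ are distinct. Exactly two pairs $(a^*,Y)$ are then consistent with the data, one for each action, and they have equal posterior probability. The action other than $a^*$ leads outside $Y^+$ with probability at least $0.98$. There, the action that reaches the goal is independent of the data. Every planner therefore has expected loss at least
$$\tfrac14\cdot0.98\cdot\tfrac12\cdot0.98\cdot\tfrac12>\tfrac1{20},$$
a contradiction for large $n$. □
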